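# A Direct Proof of Convergence to Global Optima for Dynamically Scaled Genetic Programming Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work gives a short, self-contained proof of the global optimization theorem of Schmitt and Droste. The theorem concerns a non-elitist genetic programming system with fixed population size, annealed mutation and crossover rates, and power-law scaled proportional selection. It states that, along a selected sequence of times, the population consists of copies of one optimal creature with probability tending to 1.

We keep the original assumptions: mutation can create any creature, optimal creatures exist and have a fitness advantage by a factor $\rho>1$, and the population size and selection pressure are large enough for the annealing schedule. The proof compares the one-step probabilities of entering and leaving a set of populations. It needs neither invariant distributions nor ergodicity, and it gives convergence along the full sequence of times, whether or not the operators are held constant over long intervals.

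**Categories and Subject Descriptors:** I.2.2 [Automatic Programming]; G.3 [Probability and Statistics]: Markov processes.

**General Terms:** Algorithms, Theory.

**Keywords:** Genetic programming, annealing, convergence to global optima.

## 1. INTRODUCTION

**1.1. Scaled genetic programming.** A genetic programming system [5] maintains a population of $s$ programs, called creatures, whose size is unbounded. In each generation it alters them by mutation and crossover and then resamples them according to fitness. In a dynamically scaled system, a clock $t$ controls the mutation rate $\mu(t)$, the crossover rate $\chi(t)$ and the selection exponent $g(t)$. The clock is held at the value $t$ for $\Theta(t)$ generations:

```
t = 1;  p = any population;
repeat forever {
   repeat Θ(t) times {
      mutate p at rate μ(t);             (* section 3.1 *)
      cross over p at rate χ(t);         (* section 3.2 *)
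      select from p with exponent g(t);  (* section 3.4 *)
   }
   t = t + Θ(t);
}
```

Such a system can lose an optimum that it has found. Therefore the usual convergence argument for elitist algorithms [8] does not apply. For genetic algorithms on finite spaces, vanishing mutation rates were studied by Davis and Principe [3]. Convergence to global optima was obtained by Cerf [1] through Freidlin–Wentzell theory, and by Schmitt [9], [10] through invariant distributions and strong ergodicity.

Schmitt and Droste [11] treated the infinite search space of genetic programming. Their proof, which is the only one we know for this theorem, has three stages.

1. Banach's fixed point theorem gives an invariant distribution $v_t$ for each clock value $t$.
2. Two flow inequalities show that the $v_t$ concentrate on uniform optimal populations. This stage uses tensor representations of the operators and adapts proofs from [9] and [10].
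3. A large $\Theta(t)$ gives the algorithm time to approach $v_t$. The conclusion is thus obtained at the ends of the passes of the outer loop.

**1.2. Outline of results and proofs.** We work with the actual distribution of the population, so stages 1 and 3 disappear. Stage 2 is replaced by a count of the pairs of creatures that mutation and crossover touch.

Section 2 shows that a Markov chain concentrates on a set if the probability of leaving it is negligible compared with the probability of entering it, and the latter has a divergent sum. Section 3 defines the operators and gives four elementary estimates. Section 4.2 proves the theorem under the assumptions of [11], for every choice of $\Theta$, from two observations:

- The set of populations with only optimal creatures is entered with probability at least a constant times $\mu$, and left with probability $o(\mu)$.
- The set of uniform populations is entered with probability at least $s^{-s}$, and left with probability $o(1)$.

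Sections 4.3 and 4.4 contain by-products that the proof does not need: a rate of convergence, and a discussion of the strong ergodicity conjecture of [11].

Several ideas are borrowed. The recursion in Lemma 2.2.1 is classical in stochastic approximation, cf. [2], [7, Sec. 2.2]. Its loss-free case is the elitist argument [8]. Weighing gain against loss is familiar from the ergodicity-free analysis of abstract evolutionary algorithms by Leung, Duan, Xu and Wong [6], and from Ellison's radius–coradius method in game theory [4]. The two terms of our line (7) correspond to those of Schmitt's steady-state flow inequality, cf. [9], [11, line (19)]. Our contribution is to derive these terms in a few lines and to observe that they prove the theorem without any steady state. No cited result is used in the proofs.

## 2. NOTATION AND PRELIMINARIES

**2.1. Creatures and populations.** Let $\mathcal C$ be a countable set of creatures, for example the S-expressions over a finite alphabet. Let $\mathcal C_{\max}\subset\mathcal C$ be a non-empty set, whose elements are called *optimal*. Fix an even $s\ge4$, and let $\wp=\mathcal C^s$ be the set of populations. The $s$ positions in a population are its *spots*. We write $c\in p$ if $c$ occupies a spot of $p$. Put

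$$\Omega=(\mathcal C_{\max})^s,\qquad U=\{(c,\dots,c):c\in\mathcal C\}.$$

The populations in $U$ are called *uniform*.

Let $\mathcal S_{\max}$ be the convex hull of the point masses at the elements of $\Omega\cap U$, and let $d$ denote $\ell^1$-distance. Every probability distribution $w$ on $\wp$ satisfies

$$d(w,\mathcal S_{\max})\le 2w(\wp\setminus\Omega)+2w(\wp\setminus U).\tag{1}$$

Indeed, moving all mass outside a finite non-empty set $F\subset\Omega\cap U$ to a point of $F$ changes $w$ by $2w(\wp\setminus F)$. Now let $F$ exhaust $\Omega\cap U$.

**2.2. Gain and loss.** Let $(p_n)_{n\ge0}$ be a possibly inhomogeneous Markov chain on $\wp$, where step $n$ leads from $p_{n-1}$ to $p_n$. We say that a step has *gain* $\alpha\in(0,1]$ and *loss* $\beta\ge0$ for a set $E\subset\wp$ if

- from every population, it leads into $E$ with probability at least $\alpha$;
- from every population in $E$, it leads out of $E$ with probability at most $\beta$.

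**2.2.1. Lemma.** Let $\epsilon>0$ and $N<N'$. Suppose that each step $n$ with $N<n\le N'$ has gain $\alpha_n$ and loss $\beta_n\le\epsilon\alpha_n$ for $E$. Then

$$\Pr(p_{N'}\notin E)\le\epsilon+\exp\Big(-\sum_{n=N+1}^{N'}\alpha_n\Big).\tag{2}$$

In particular, $\Pr(p_n\in E)\to1$ if all sufficiently late steps have gains and losses with $\sum\alpha_n=\infty$ and $\beta_n/\alpha_n\to0$.

PROOF: Let $x_n=\Pr(p_n\notin E)$. Splitting according to whether $p_{n-1}\in E$ gives $x_n\le(1-\alpha_n)x_{n-1}+\epsilon\alpha_n$, that is,

$$x_n-\epsilon\le(1-\alpha_n)(x_{n-1}-\epsilon).$$

Iterate this, and use $x_N-\epsilon\le1$ and $0\le1-\alpha_n\le e^{-\alpha_n}$, to obtain line (2). For the last assertion, fix $\epsilon$, choose $N$ large and let $N'\to\infty$. This gives $\limsup x_n\le\epsilon$ for every $\epsilon>0$. Q.E.D.

## 3. THE GENETIC OPERATORS

The operators are those of [11, Sec. 3]. Every random decision below uses fresh, independent randomness.

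**3.1. Mutation.** Fix $\mu_o\in(0,1]$ and a strictly positive probability distribution $\nu$ on $\mathcal C$. Mutation at rate $\mu$ chooses each spot with probability $\mu$. With probability $\mu_o$, the creature in a chosen spot is replaced by a sample from $\nu$. Otherwise it is altered by an arbitrary routine. Thus a chosen spot receives an optimal creature with probability at least

$$a=\mu_o\,\nu(\mathcal C_{\max})>0,$$

whatever it held before.

**3.2. Crossover.** The spots are grouped into the $s/2$ *pairs* $\{1,2\},\{3,4\},\dots,\{s-1,s\}$. Crossover at rate $\chi$ chooses each pair with probability $\chi$. The two creatures in a chosen pair are passed to an arbitrary randomized routine, and its two outputs replace them.

**3.3. Mixing.** *Mixing* means mutation and crossover, applied in either order. A pair is *touched* if crossover chooses it or mutation chooses one of its spots. An untouched pair keeps its creatures.

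**3.3.1. Proposition.** Let $0<\mu\le\chi\le1$, and apply mixing to any population.

1. The result contains an optimal creature with probability at least $a\mu(1-\chi)$.
2. Some pair is touched with probability at most $2s\chi$. All pairs are touched with probability at most $(3\chi)^{s/2}$.

PROOF: For statement (1), it suffices that mutation puts an optimal creature into spot 1 and that crossover does not choose the first pair. For statement (2), the $s/2$ pairs are touched independently, each with probability at most $2\mu+\chi\le3\chi$. Q.E.D.

**3.4. Selection.** Each creature $c\in q$ has a fitness $f(c,q)\ge0$, which may depend on the population $q$. We assume that $f^*(q)=\max_{c\in q}f(c,q)$ is positive, and call $c\in q$ *fittest* if it attains this maximum. We also assume that there is a constant $\rho>1$ such that, whenever $q$ contains an optimal creature,

$$f(c,q)\le f^*(q)/\rho\quad\text{for every non-optimal }c\in q.\tag{3}$$

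This is the condition $\rho_2(f)>1$ of [11, line (13)]. One takes $\rho=\rho_2(f)$, or any sufficiently large $\rho$ if $\rho_2(f)=\infty$.

Selection with exponent $g$ turns $q=(c_1,\dots,c_s)$ into a new population by $s$ independent draws. Each draw picks spot $\sigma$ with probability proportional to $f(c_\sigma,q)^g$, where $0^0=1$, and copies $c_\sigma$.

**3.4.1. Proposition.** Apply selection with exponent $g>0$ to $q\in\wp$.

1. If $c$ is fittest in $q$, then the result is $(c,\dots,c)$ with probability at least $s^{-s}$.
2. If $q$ contains an optimal creature, then every fittest creature in $q$ is optimal, and the result lies outside $\Omega$ with probability at most $s^2\rho^{-g}$.

PROOF: Each draw picks a given spot of largest weight with probability at least $1/s$. This gives statement (1). In statement (2), line (3) shows that a non-optimal creature is not fittest, and that a given draw picks its spot with probability at most $\rho^{-g}$. Sum over the $s$ draws and the at most $s$ such spots. Q.E.D.

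## 4. CONVERGENCE TO GLOBAL OPTIMA

**4.1. The schedule.** As in [11, Secs. 4.1, 4.3], fix $m\in\mathbb N$ and $B>0$ with

$$\frac{s}{2m}>1,\qquad \frac1m+sB\log\rho>1,\tag{4}$$

and put

$$\mu(t)=t^{-1/s},\qquad\chi(t)=\mu(t)^{1/m},\qquad g(t)=B\log t.\tag{5}$$

Note that $\mu(t)\le\chi(t)$ and $\rho^{-g(t)}=\mu(t)^{sB\log\rho}$.

Generation $n\ge1$ produces $p_n$ from $p_{n-1}$ by mixing followed by selection, using the parameters (5) at a predetermined clock value $t_n\in\mathbb N$. We require only

$$t_n\le n,\qquad t_n\to\infty.\tag{6}$$

The listing in section 1.1 satisfies line (6) for every $\Theta:\mathbb N\to\mathbb N$, because its pass with clock value $t$ consists of the generations $t,\dots,t+\Theta(t)-1$.

**4.2. The global optimization theorem.**

**4.2.1. Theorem.** Consider the operators of section 3, and assume lines (3)–(6). Then, for every initial distribution,

$$\lim_{n\to\infty}\Pr(p_n\in\Omega\cap U)=1,$$

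and the distribution $w_n$ of $p_n$ satisfies $d(w_n,\mathcal S_{\max})\to0$.

PROOF: Consider a generation $n$ so late that $\chi(t_n)\le1/2$, and write $\mu,\chi,g$ for its parameters.

*Gain for $\Omega$.* With probability at least $a\mu/2$, the mixed population contains an optimal creature (Proposition 3.3.1.1). In that case its fittest creatures are optimal, and selection fills all spots with one of them with probability at least $s^{-s}$ (Proposition 3.4.1). So we may take

$$\alpha_n=\tfrac12\,a\,s^{-s}\mu.$$

*Loss for $\Omega$.* Start in $\Omega$. If no pair is touched, the population stays in $\Omega$, since selection only makes copies. If some but not all pairs are touched, an optimal creature survives mixing. Given any such outcome of mixing, selection leads outside $\Omega$ with probability at most $s^2\rho^{-g}$ (Proposition 3.4.1.2). The remaining case is that all pairs are touched. By Proposition 3.3.1.2, we may take

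$$\beta_n=2s\chi\cdot s^2\rho^{-g}+(3\chi)^{s/2}=2s^3\mu^{1/m+sB\log\rho}+3^{s/2}\mu^{s/(2m)}.\tag{7}$$

Both exponents of $\mu$ exceed 1 by line (4), so $\beta_n/\alpha_n\to0$. Also $\mu\ge n^{-1/s}$, so $\sum\alpha_n=\infty$. Lemma 2.2.1 gives $\Pr(p_n\in\Omega)\to1$.

*Gain and loss for $U$.* By Proposition 3.4.1.1, the generation has gain $s^{-s}$ for $U$. A uniform population is unchanged unless some pair is touched, so the generation has loss $2s\chi$, which tends to 0. Lemma 2.2.1 gives $\Pr(p_n\in U)\to1$.

These two limits and line (1) prove the theorem. Q.E.D.

The theorem of [11, Sec. 4.4] is the special case where $\Theta(t)=\lceil\mu_o^{-s}\,t\log\log(t+2)\rceil$ and $n$ runs through the ends of the passes of the outer loop.

**4.3. Rate of convergence.** Keep the assumptions of Theorem 4.2.1, and put

$$\gamma=\min\Big\{\frac{s}{2m}-1,\ \frac1m+sB\log\rho-1,\ \frac1m\Big\}>0,\qquad K=\frac{2s^s(2s^3+3^{s/2})}{a}.$$

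Let $t\ge2^{sm}$, so that $\chi(t)\le1/2$. For both $\Omega$ and $U$, the gain found above is at least $\frac12as^{-s}t^{-1/s}$, and the ratio of loss to gain is at most $Kt^{-\gamma/s}$. Let $w$ be the distribution of the population at the end of a pass with clock value $t$. Lines (1) and (2) give

$$d(w,\mathcal S_{\max})\le4Kt^{-\gamma/s}+4\exp\big(-\tfrac12as^{-s}t^{-1/s}\,\Theta(t)\big).\tag{8}$$

For the function $\Theta$ of [11], this is $O(t^{-\gamma/s})$, whereas the estimate in [11, line (22)] carries an error of $2/\log(t+2)$.

One may also start the pass in any distribution $v_t$ that is invariant at clock value $t$, and let the length of the pass tend to infinity. This gives $d(v_t,\mathcal S_{\max})\le4Kt^{-\gamma/s}$, and so recovers the concentration of the $v_t$ shown in [11, Sec. 4.3].

**4.4. Strong ergodicity.** In [11, Sec. 4.5], the chain with $t_n=n$ is conjectured to be strongly ergodic. This means that its distribution converges in $\ell^1$ to one fixed limit, from every starting time and uniformly in the starting distribution. The consequences sought there are that $\Theta=1$ suffices and that convergence to $\mathcal S_{\max}$ holds along all times. Theorem 4.2.1 establishes both.

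If there is exactly one optimal creature, the conjecture itself follows. Indeed, $\mathcal S_{\max}$ is then a single point, and the bound (2) does not depend on the distribution of $p_N$. With arbitrary crossover routines and infinitely many optima, both of which [11] admits, the conjecture can fail.

**4.4.1. Example.** Let $\mathcal C$ consist of the S-expressions over an alphabet for which every depth $1,2,\dots$ occurs. Give fitness 1 to the creatures of depth 1, and fitness 2 to all others, which are the optimal ones. Lines (3) and (4) hold with $\rho=2$, $s=6$, $m=2$ and $B=1$. Let $t_n=n$, and let mutation precede crossover. The crossover routine draws an integer $k\ge1$ with probability $2^{-k}$ and returns two creatures whose depth exceeds that of the deeper parent by $k$.

Fix $L\ge1$, and let $E_L$ be the set of populations whose creatures all have depth at least $L$. With probability $2^{-L}\chi$, the first pair is crossed with $k=L$, which creates a fittest creature of depth greater than $L$. By Proposition 3.4.1.1, each generation $n\ge2$ therefore has gain $2^{-L}s^{-s}\chi$ for $E_L$. Leaving $E_L$ requires a mutation, so the generation has loss $s\mu=s\chi^2$.

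Since $\chi=n^{-1/12}$, Lemma 2.2.1 gives $\Pr(p_n\in E_L)\to1$ for every $L$. Each population $p$ lies outside some $E_L$, so $\Pr(p_n=p)\to0$. Hence the chain has no limit distribution and is not strongly ergodic.

We leave the conjecture open for finitely many optima, when there are at least two, and for standard subtree crossover with more than one optimum.

## 5. CONCLUSION

Under its original assumptions, the global optimization theorem of Schmitt and Droste follows from two applications of one scalar recursion. The proof also explains the two conditions in line (4). The first makes destroying all optimal creatures by mixing rarer than finding one by mutation. The second does the same for creating a non-optimal creature in an optimal population and then selecting it. Under these conditions the algorithm need not wait for equilibrium, and its operators may be rescaled in every generation.
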